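\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\Hil}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\iden}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\Cp}{C^{\mathrm{p}}}
\newcommand{\Cea}{C^{\mathrm{ea}}}
\newcommand{\Qtw}{Q^{\leftrightarrow}}
\newcommand{\Ktw}{K^{\leftrightarrow}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}\par\nopagebreak\smallskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Finite-time capacities of Markovian noise]{Finite-time capacities of Markovian noise are single-letter up to a rescaling of time}
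\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $(\Phi^n)_{n\in\mathbb N}$ be a discrete-time quantum Markov semigroup acting on a $d$-dimensional memory. We determine the asymptotic (many-copy) capacities of $\Phi^n$ at every time $n$, up to an additive error $\eta$ and a rescaling of time by a factor $L$ that does not depend on the spectrum of $\Phi$. We give one single-letter formula for the classical capacity, and one for the quantum and private capacities with or without two-way classical assistance. Each lies between the capacity at time $Ln$ and the capacity at time $n$ plus $\eta$. If every $\Phi^n$ is unitarily equivalent to its complex conjugate, as for Pauli noise, amplitude damping and their compositions with CSS error correction, then $L=O(\eta^{-5}\log^4 d)$, which is polynomial in the number of qubits. For arbitrary noise, $L=O(\eta^{-5}d^4\log^4 d)$. Both formulas are concave maximizations, computable in time polynomial in $d$, $L$ and $\log n$. As $n\to\infty$, they converge to the known expressions in terms of the peripheral space of $\Phi$.
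\end{abstract}

\maketitle

\section{Introduction}

A quantum memory in weak contact with its surroundings is commonly described by a discrete-time quantum Markov semigroup (dQMS) $(\Phi^n)_{n\in\mathbb N}$. Here $\Phi$ is a channel on a $d$-dimensional system, that is, on $m=\log d$ qubits. It represents one time step and may include a fixed round of error correction. How much information can such a memory hold for a time $n$?

The answer is known when $n$ is very large. The peripheral space of $\Phi$ is a direct sum of matrix blocks of sizes $d_k$, and in the limit the memory holds $\log\max_k d_k$ qubits or $\log\sum_k d_k$ bits \cite{SRD,FRT}. Singh and Datta \cite{SD24} bounded the one-shot classical, quantum, private and entanglement-assisted capacities of $\Phi^n$ in terms of these blocks. They later did the same for the asymptotic capacities \cite{SD25}, and concluded that these are approximately additive and efficiently computable once $n\geq\gamma d^2\log d$, where $\gamma$ depends on the spectral gap of $\Phi$. Under detailed balance, functional inequalities give faster convergence to the same limits \cite{BJL,FGRT}.

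All of these results compare $\Phi^n$ with its limit, so their upper and lower bounds meet only after $n$ has passed the inverse spectral gap. A memory at positive temperature typically has a one-dimensional peripheral space, and by then it has lost its contents. Its useful life takes place earlier, and the behaviour of the capacities at such times was left as an open problem in \cite{FRT}. More is known in two special regimes. Close to the identity channel, the capacities have recently been shown to be single-letter \cite{LNq,MF,LNc}. When $\Phi^n$ is almost idempotent, it approximately factors through a $C^*$-algebra \cite{Kitaev}; see also \cite{LLR}.

Without such assumptions the problem looks intractable, because at $n=1$ it contains every channel. In general, the Holevo information is not additive \cite{Hastings}, no bounded number of channel uses detects the quantum capacity \cite{CEM}, and channels with zero quantum capacity can carry private information and activate each other \cite{HHHO,SY}.

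We show that along a semigroup, and up to a small additive error, these effects can only postpone the loss of information by a bounded factor in time. We define single-letter quantities $q_L$ and $c_L$ (Eq.~\eqref{eq:def}) and prove that, for every $n\in\mathbb N$,
\begin{equation}\label{eq:intro}
 Q(\Phi^{Ln})\leq q_L(\Phi^n)\leq Q(\Phi^n)+\eta,
 \qquad
 C(\Phi^{Ln})\leq c_L(\Phi^n)\leq C(\Phi^n)+\eta .
\end{equation}
Here $Q$ and $C$ are the asymptotic quantum and classical capacities, which allow joint encoding into arbitrarily many copies of the memory. On the far left, $Q$ can be replaced by the private capacity, and even by the two-way assisted secret key capacity. If every $\Phi^n$ is unitarily equivalent to its complex conjugate, then $L=O(m^4/\eta^5)$ suffices. For arbitrary noise, $L=O(d^4m^4/\eta^5)$ suffices. No spectral gap, detailed balance condition or separation of time scales is assumed. Consequently, the time for which a memory can sustain a given rate is determined by a convex program, up to the factor $L$ in time and $\eta$ in rate.

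The formulas are built from \emph{windows} of the environment, meaning the systems emitted between two times $u<v$. Since the memory holds at most $2m$ bits of mutual information, many windows barely change when an endpoint moves by one step. We turn the canonical purifications of such windows into codes for $\Phi\otimes\bar\Phi$. The achievability proofs rest on these codes, and in particular on the observation that the noise acts on one of them approximately as a shift of the window.

Several ingredients come from earlier work. Pairing a channel with its conjugate is the device behind the additivity counterexamples of \cite{HW,Hastings}. Entropies of canonical purifications, and their relation to Markov chains, were studied in \cite{DF,HPS}. Our Lemma~\ref{lem:markov} is a variant of the interpolation argument of \cite{JRSWW}. The quantum converse is a particular choice of extension in the squashed entanglement bound of \cite{CW,TGW}. For arbitrary noise we measure the environment instead, following the purification of quantum trajectories \cite{MK} and the conditioning method of \cite{BH}.

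\medskip
\noindent{\bf Layout of the paper:} Section~\ref{sec:prelims} fixes notation and defines $q_L$ and $c_L$. Section~\ref{sec:main} states Theorem~\ref{thm:main}, derives its consequences, and then proves it. Three lemmas needed in the proof are collected in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelims}

All systems are finite-dimensional and logarithms are in base $2$. We write $H(X|Y)$ and $I(X:Y|Z)$ for the conditional entropy and the conditional mutual information, and $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ for the trace distance. We freely use the chain rule, data processing, and the identity $H(X|Y)=-H(X|Z)$ for pure states on $XYZ$. If $T(\rho_{XY},\sigma_{XY})\leq\theta\leq1$, then
\begin{equation}\label{eq:cont}
 |H(X|Y)_\rho-H(X|Y)_\sigma|\leq 2\theta\log d_X+2\sqrt\theta .
\end{equation}
This is \cite[Lemma 2]{Winter} combined with the bound $h(p)\leq2\sqrt{p(1-p)}$ on the binary entropy.

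\subsection{Capacities}
Let $\Gamma_{A\to B}$ be a channel with complementary channel $\Gamma^c$. For an input $\rho$ purified by $R$, let $I(\rho,\Gamma)$ denote $I(R:B)$ at the output. This function is concave in $\rho$, and it is subadditive \cite{AC}:
\begin{equation}\label{eq:subadd}
 I\Big(\rho,\bigotimes_j\Gamma_j\Big)\leq\sum_j I(\rho_j,\Gamma_j),
\end{equation}
where the $\rho_j$ are the marginals of $\rho$. The coherent information and the Holevo information are
\[
 I_c(\Gamma)=\max_\rho\big[H(\Gamma(\rho))-H(\Gamma^c(\rho))\big],\qquad
 \chi(\Gamma)=\max_{\{p_x,\rho_x\}}I(X:B).
\]
The quantum, classical and entanglement-assisted classical capacities are (see \cite{KLW})
\[
 Q(\Gamma)=\sup_N\frac{I_c(\Gamma^{\otimes N})}{N},\qquad
 C(\Gamma)=\sup_N\frac{\chi(\Gamma^{\otimes N})}{N},\qquad
 \Cea(\Gamma)=\max_\rho I(\rho,\Gamma),
\]
and both suprema are also limits. We write $\Cp$ for the private classical capacity, and $\Qtw$ and $\Ktw$ for the quantum and secret key capacities assisted by two-way public communication.

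The squashed entanglement of a state is $E_{\rm sq}(R:B)=\frac12\inf I(R:B|F)$, where the infimum is over all extensions. It does not increase under local channels \cite{CW}. Let $E_{\rm sq}(\Gamma)$ be its maximum at the output of $\Gamma$ over pure inputs on $RA$. By \cite{TGW,Wilde},
\begin{equation}\label{eq:TGW}
 Q(\Gamma)\leq \Cp(\Gamma),\,\Qtw(\Gamma)\leq\Ktw(\Gamma)\leq E_{\rm sq}(\Gamma),
 \qquad
 E_{\rm sq}\Big(\bigotimes_j\Gamma_j\Big)\leq\sum_jE_{\rm sq}(\Gamma_j).
\end{equation}

\subsection{Conjugate channels and canonical purifications}\label{sec:conj}
Fix a basis for each system $S$, with product bases for joint systems, and let $\bar S$ be a copy of $S$. A bar over an operator denotes entrywise complex conjugation. If $\Phi$ has Stinespring isometry $V$, its \emph{conjugate} $\bar\Phi$ is the channel with Stinespring isometry $\bar V$.

We call a dQMS \emph{self-conjugate} if, for every $n$, there are unitary channels $\mathcal U_n,\mathcal U_n'$ with $\bar\Phi^n=\mathcal U_n\circ\Phi^n\circ\mathcal U_n'$. This property does not depend on the basis. It holds in the following cases.
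\begin{itemize}
\item Each Kraus operator of $\Phi$ is real up to a phase, so that $\bar\Phi=\Phi$. This class is closed under composition, mixing and tensor products. It contains arbitrarily correlated Pauli noise, generalized amplitude damping, and CSS syndrome measurement followed by a Pauli correction.
\item $\Phi=\exp(-i[\mathsf H,\cdot\,]+\mathcal D)$, where the Hamiltonian $\mathsf H$ is real, and the dissipator $\mathcal D$ commutes with $[\mathsf H,\cdot\,]$ and has jump operators that are real up to phases. The usual Davies models of CSS memories at positive temperature \cite{Brown} have this form.
\item $\Phi=\Psi\otimes\bar\Psi$ for an arbitrary channel $\Psi$.
\end{itemize}

For an operator $M$ on $S$, put $\kett M=\sum_{ij}M_{ij}|i\rangle_S|j\rangle_{\bar S}$. Then $(X\otimes\bar Y)\kett M=\kett{XMY^\dagger}$. All powers of states are taken on their supports. For a state $\rho_S$ and $z\in\frac12+i\mathbb R$, define the rotated canonical purification
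\[
 \Omega_z[S]:=\kett{\rho_S^{\,z}} .
\]
Its marginals are $\rho_S$ on $S$ and $\bar\rho_S$ on $\bar S$. If $V$ is an isometry, then $V\otimes\bar V$ maps $\kett{\rho^z}$ to $\kett{(V\rho V^\dagger)^z}$.

\subsection{Windows of the environment}\label{sec:windows}
Let $\Phi$ be a channel on a system $A$ of dimension $d\geq2$, and put $m=\log d$. Fix a Stinespring isometry $V:\Hil_A\to\Hil_A\otimes\Hil_E$ with $d_E\leq d^2$. Given an input $\rho$, let $\psi_0$ be a purification on $RA_0$ with $d_R=d$. Applying $V$ a total of $t$ times gives a pure state $\psi_t$ on $RE_1\cdots E_tA_t$. Expressions involving $A_t$ are evaluated in $\psi_t$. Marginals on $R$ and the environments do not change at later times. For $0\leq u\leq v$, define the \emph{past} and the \emph{window}
\[
 P_u:=RE_1\cdots E_u,\qquad F_{u,v}:=E_{u+1}\cdots E_v .
\]
Since $P_u$ purifies $A_u$, its state has rank at most $d$. In \eqref{eq:cont} we may therefore treat $P_u$ as a $d$-dimensional system. Set
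\[
 q_{u,v}(\rho):=\tfrac12 I(R:A_v|F_{u,v}),\qquad
 c_{u,v}(\rho):=\tfrac12\big[I(P_u:A_v)+I(R:F_{u,v})\big].
\]
Our two formulas are
\begin{equation}\label{eq:def}
 q_L(\Phi):=\max_\rho\min_{0\leq u<v\leq L}q_{u,v}(\rho),\qquad
 c_L(\Phi):=\max_\rho\min_{0\leq u<v\leq L}c_{u,v}(\rho).
\end{equation}

We record some identities. Write $F=F_{u,v}$, and let
\[
 \Delta_{u,v}:=I(R:A_u)-I(R:A_v)=I(R:F|A_v)
\]
be the information lost during the window. The system $A_vF$ is an isometric image of $A_u$, and $\psi_v$ is pure on $P_uFA_v$. Hence
\begin{align}
 2q_{u,v}&=I(R:A_u)-I(R:F)=I(R:A_v)-I(R:F)+\Delta_{u,v},\label{eq:q}\\
 2c_{u,v}&=H(A_u)+H(A_v)-H(F|R),\label{eq:c1}\\
 2c_{u,v}&=2H(A_v)-I(A_v:F)+I(R:F)=2H(A_v)-I(A_v:F|R)+\Delta_{u,v}.\label{eq:c2}
\end{align}
The last equality comes from expanding $I(RA_v:F)$ in two ways. From \eqref{eq:q} we also get
\begin{equation}\label{eq:sum}
 q_{u,v}+c_{u,v}=\tfrac12\big[I(R:A_u)+I(P_u:A_v)\big]\geq I(R:A_L)\qquad(v\leq L).
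\end{equation}
Finally, $I(R:A_t)$ is non-increasing in $t$ and lies in $[0,2m]$. So for $u_1<v_1\leq u_2<v_2\leq\cdots$,
\begin{equation}\label{eq:budget}
 \sum_i\Delta_{u_i,v_i}\leq2m .
\end{equation}

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\Phi$ be a channel on a system of dimension $d\geq2$. Let $m=\log d$, $\eta\in(0,1]$, $L\in\mathbb N$, and $L_0:=2^{14}m^4/\eta^5$. If $L\geq L_0$, then
\begin{align}
 q_L(\Phi)&\leq\tfrac12 I_c(\Phi\otimes\bar\Phi)+\eta,\label{eq:Qach}\\
 c_L(\Phi)&\leq\tfrac12 C(\Phi\otimes\bar\Phi)+\eta.\label{eq:Cach}
\end{align}
If $L\geq d^4L_0$, then also
\begin{equation}\label{eq:gen}
 q_L(\Phi)\leq I_c(\Phi)+\eta,\qquad c_L(\Phi)\leq\chi(\Phi)+\eta .
\end{equation}
In each of the two cases, $\Cea(\Phi^L)$ is at most the sum of the two right-hand sides.

Conversely, for every $L\in\mathbb N$ and all channels $\Phi_1,\dots,\Phi_k$, each mapping a system to itself,
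\begin{align}
 \Ktw(\Phi_1^L\otimes\cdots\otimes\Phi_k^L)&\leq\sum_j q_L(\Phi_j),\label{eq:Qconv}\\
 C(\Phi_1^L\otimes\cdots\otimes\Phi_k^L)&\leq\sum_j c_L(\Phi_j).\label{eq:Cconv}
\end{align}
\end{theorem}

The thresholds on $L$ depend only on $d$ and $\eta$, so the theorem applies to all powers $\Phi^n$ with the same $L$. We draw the consequences first and give the proof afterwards.

\subsection{Finite-time capacities}
Given $\eta\in(0,1]$, call $L$ \emph{admissible} for a dQMS if $L\geq d^4L_0$, or if the dQMS is self-conjugate and $L\geq L_0$.

\begin{corollary}\label{cor:main}
Let $L$ be admissible for $(\Phi^n)_{n\in\mathbb N}$, and let $\mathsf X\in\{Q,\Cp,\Qtw,\Ktw\}$. For every $n\in\mathbb N$,
\begin{gather*}
 \mathsf X(\Phi^{Ln})\leq q_L(\Phi^n)\leq Q(\Phi^n)+\eta\leq\mathsf X(\Phi^n)+\eta,\\
 C(\Phi^{Ln})\leq c_L(\Phi^n)\leq C(\Phi^n)+\eta,\\
 \Cea(\Phi^{Ln})\leq C(\Phi^n)+Q(\Phi^n)+2\eta .
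\end{gather*}
If $L$ is also admissible for $(\Psi^n)_{n\in\mathbb N}$, then
\[
 \mathsf X(\Phi^{Ln}\otimes\Psi^{Ln})\leq Q(\Phi^n)+Q(\Psi^n)+2\eta,\qquad
 C(\Phi^{Ln}\otimes\Psi^{Ln})\leq C(\Phi^n)+C(\Psi^n)+2\eta .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\Phi^n$ and $\Psi^n$, and use \eqref{eq:TGW}. In the self-conjugate case, $\Phi^n\otimes\bar\Phi^n$ is unitarily equivalent to $\Phi^n\otimes\Phi^n$. Its coherent information is therefore at most $2Q(\Phi^n)$, and its classical capacity is $2C(\Phi^n)$.
\end{proof}

For $n\geq L$, the corollary and data processing give
\[
 q_L(\Phi^n)-\eta\leq\mathsf X(\Phi^n)\leq q_L(\Phi^{\lfloor n/L\rfloor}),\qquad
 c_L(\Phi^n)-\eta\leq C(\Phi^n)\leq c_L(\Phi^{\lfloor n/L\rfloor}).
\]
These bounds pin down the capacities at time $n$ whenever the formulas change little between times $n/L$ and $n$.

The same statement can be read in terms of lifetimes. For a rate $r>0$, let $\tau_{\mathsf X}(r)=\sup\{n\geq1:\mathsf X(\Phi^n)\geq r\}$ and $t(r)=\sup\{n\geq1:q_L(\Phi^n)\geq r\}$, with $\sup\emptyset=0$. Then
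\[
 t(r+\eta)\leq\tau_Q(r)\leq\tau_{\mathsf X}(r)\leq L\,(t(r)+1),
\]
and likewise for $C$ and $c_L$. For self-conjugate noise, \eqref{eq:Qach} shows that the lower bound is already certified by the coherent information of \emph{two} copies of the memory. Up to a loss of $\eta$ in rate, neither longer entangled inputs nor two-way communication can improve this lifetime by more than a factor polynomial in $m/\eta$.

\subsection{Computing the formulas}

\begin{proposition}\label{prop:compute}
Both objective functions in \eqref{eq:def} are concave in $\rho$. If $\Phi$ is given by its Choi matrix with entries in $\mathbb Q+i\mathbb Q$, then $q_L(\Phi^n)$ and $c_L(\Phi^n)$ can be computed to accuracy $\zeta$ in time polynomial in the size of that matrix, $L$, $\log n$ and $\log(1/\zeta)$.
\end{proposition}

\begin{proof}
Put $\mathcal F=(\Phi^{v-u})^c\circ\Phi^u$. Then
\begin{equation}\label{eq:channelform}
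 2q_{u,v}(\rho)=I(\rho,\Phi^u)-I(\rho,\mathcal F),\qquad
 2c_{u,v}(\rho)=I(\Phi^u(\rho),\Phi^{v-u})+I(\rho,\mathcal F).
\end{equation}
So $c_{u,v}$ is concave. By purity, $2q_{u,v}=H(A_v|F_{u,v})+H(A_v|F_{0,u})$. These are conditional entropies of states that depend linearly on $\rho$, so $q_{u,v}$ is concave too. A minimum of concave functions is concave.

To evaluate \eqref{eq:channelform} with $\Phi^n$ in place of $\Phi$, compute the required powers by repeated squaring. The square root of a Choi matrix gives a complementary channel with output dimension $d^2$. What remains are entropies of matrices of order at most $d^3$. Square roots and entropies are H\"older continuous, so polynomially many bits of precision suffice. The ellipsoid method maximizes a concave function over the density matrices with polynomially many such evaluations \cite[Section 4.3]{GLS}.
\end{proof}

\subsection{Infinite-time capacities}
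The peripheral space of $\Phi$ is the span of the eigenvectors whose eigenvalues have modulus one. It has the form $0\oplus\bigoplus_k\cL(\Hil_{k,1})\otimes\omega_k$, for a decomposition $\Hil_A=\Hil_0\oplus\bigoplus_k\Hil_{k,1}\otimes\Hil_{k,2}$ and states $\omega_k$ \cite{Wolf}. Put $d_k=\dim\Hil_{k,1}$. Our formulas recover the known limits exactly.

\begin{proposition}
For every channel $\Phi$ and every $L\geq2$,
\[
 \lim_{n\to\infty}q_L(\Phi^n)=\log\max_kd_k,\qquad
 \lim_{n\to\infty}c_L(\Phi^n)=\log\sum_kd_k .
\]
\end{proposition}

\begin{proof}
The right-hand sides are achievable with zero error at all times \cite{SD24}. By \eqref{eq:Qconv} and \eqref{eq:Cconv}, they are lower bounds on $q_L(\Phi^n)$ and $c_L(\Phi^n)$.

The expressions in \eqref{eq:channelform} are jointly continuous in the channel and the input. For the upper bounds it therefore suffices to bound $q_{1,2}$ and $c_{1,2}$ for a limit point $\Psi$ of the sequence $(\Phi^n)$. Such a channel maps into the peripheral space. On inputs supported on $\Hil_0^\perp$, it measures $k$, discards $\Hil_{k,2}$, maps $\Hil_{k,1}$ unitarily onto $\Hil_{\pi(k),1}$ for a permutation $\pi$, and prepares $\omega_{\pi(k)}$ \cite{Wolf,SD24}.

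Thus $\rho_{RA_1}=\bigoplus_kp_k\sigma_k\otimes\omega_k$, and $E_2$ is correlated with $R$ only through a copy of the label $k$. It follows that
\[
 I(R:E_2)=I(R:k)\leq H(p),\qquad I(R:A_1)\leq I(R:k)+2\sum_kp_k\log d_k .
\]
The state on $P_1A_2$ has the same block form, so $I(P_1:A_2)\leq H(p)+2\sum_kp_k\log d_k$. Hence $q_{1,2}\leq\log\max_kd_k$ and $c_{1,2}\leq H(p)+\sum_kp_k\log d_k\leq\log\sum_kd_k$.
\end{proof}

In the same limit, $\Cea(\Phi^n)$ tends to $\log\sum_kd_k^2$ (compare \cite{SD24}). The bound on $\Cea$ in Corollary~\ref{cor:main} is a finite-time form of the inequality $\sum_kd_k^2\leq(\sum_kd_k)\max_kd_k$.

\begin{remark}\label{rem:lower}
The factor $L$ in Corollary~\ref{cor:main} must grow with the dimension. Let $\Psi(\rho)=\frac12\rho+\frac12|2\rangle\langle2|$ on a qutrit, and let $\Phi=\Psi^{\otimes k}$. The channel $\Psi$ has real Kraus operators. It is obtained by processing the output of an erasure channel with erasure probability $\frac12$, so $Q(\Phi)=0$. A qubit stored in the levels $|0\rangle,|1\rangle$ survives $L$ steps with probability $2^{-L}$, and its loss is flagged. Hence $\Qtw(\Phi^L)\geq k2^{-L}$, which forces $L\geq\log(k/\eta)$.
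\end{remark}

\subsection*{Proof of Theorem~\ref{thm:main}}

We begin with achievability. Fix an input $\rho$ and put $l=\lceil2m/\eta\rceil\leq3m/\eta$. We will find $l$ non-overlapping windows $(u_i,v_i)$ in $[0,L]$ such that the averages
\[
 \hat q=\frac1l\sum_{i=1}^lq_{u_i,v_i}(\rho),\qquad \hat c=\frac1l\sum_{i=1}^lc_{u_i,v_i}(\rho)
\]
obey the bounds claimed for $q_L(\Phi)$ and $c_L(\Phi)$. Since $\rho$ is arbitrary, this proves those bounds. It also proves the statement about $\Cea$, because $I(\rho,\Phi^L)\leq\hat q+\hat c$ by \eqref{eq:sum}.

\step{Choice of windows for \eqref{eq:Qach} and \eqref{eq:Cach}}

Let $s=\lceil2^{11}m^3/\eta^4\rceil$, so that $2sl\leq L_0\leq L$. Put
\begin{equation}\label{eq:theta}
 \theta:=\sqrt{8m/s}\leq\frac{\eta^2}{16m},\qquad f:=4m\theta+2\sqrt\theta\leq\eta .
\end{equation}
The function $J(u,v)=I(P_u:A_v)$ takes values in $[0,2m]$. For $1\leq u<v$, its increments are
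\begin{align*}
 \delta_+&:=I(P_u:E_v|A_v)=J(u,v-1)-J(u,v),\\
 \delta_-&:=I(A_v:E_u|P_{u-1})=J(u,v)-J(u-1,v).
\end{align*}
For $1\leq i\leq l$, let $a=2s(i-1)$. Choose $u\in\{a+1,\dots,a+s\}$ and $v\in\{a+s+1,\dots,a+2s\}$ independently and uniformly. The sum of $\delta_+$ over $v$ telescopes, as does the sum of $\delta_-$ over $u$. So the mean of $\delta_++\delta_-$ is at most $4m/s$, and there is a pair $(u_i,v_i)$ in this range with
\begin{equation}\label{eq:flat}
 \sqrt{\delta_+}+\sqrt{\delta_-}\leq\theta .
\end{equation}

\step{Achievability: Quantum communication \eqref{eq:Qach}}

Fix $i$ and write $(u,v)=(u_i,v_i)$, $P=P_u$, $B=A_v$, $E=E_v$. We feed the systems $A_{v-1}\bar A_{v-1}$ of $\Omega_z[PA_{v-1}]$ into $\Phi\otimes\bar\Phi$. After $V\otimes\bar V$, the global state is $\Omega_z[PBE]$ and the environment is $Z=E\bar E$. In this state,
\begin{align}
 I_c(\Phi\otimes\bar\Phi)\geq H(B\bar B)-H(Z)&=H(P\bar P|Z)\notag\\
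 &=I(P\bar P:B|Z)+H(P\bar P|BZ)\notag\\
 &=I(P\bar P:B|Z)-H(P\bar P|\bar B).\label{eq:mirror}
\end{align}

Consider the second term. By Lemma~\ref{lem:markov} for the triple $(P,B,E)$, we can choose $z$ so that the marginal on $P\bar P\bar B$ is within trace distance $\sqrt{\delta_+}\leq\theta$ of the corresponding marginal of $\Omega_z[PB]$. In the latter state, $H(P\bar P|\bar B)=H(B)-H(\bar B)=0$. In both states, $P\bar P$ is supported on the space $\supp\rho_P\otimes\supp\bar\rho_P$, of dimension at most $d^2$. By \eqref{eq:cont}, the term $H(P\bar P|\bar B)$ in \eqref{eq:mirror} is at most $f$.

For the first term, $R$ is part of $P$, so
\[
 I(P\bar P:B|Z)\geq I(R:B|Z)\geq I(R:B)-I(R:Z).
\]
The state $\rho_{PBE}$ is purified by $\bar P\bar B\bar E$ in $\Omega_z[PBE]$, and by $F_{u,v-1}$ in $\psi_v$. Therefore
\[
 I(R:Z)\leq I(R:E\bar P\bar B\bar E)=I(R:EF_{u,v-1})=I(R:F_{u,v}).
\]
With \eqref{eq:q}, this gives $I_c(\Phi\otimes\bar\Phi)\geq2q_{u,v}-\Delta_{u,v}-f$. Averaging over $i$ and using \eqref{eq:budget},
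\[
 \hat q\leq\tfrac12I_c(\Phi\otimes\bar\Phi)+\frac ml+\frac f2\leq\tfrac12I_c(\Phi\otimes\bar\Phi)+\eta .
\]

\step{Achievability: Classical communication \eqref{eq:Cach}}

By Lemma~\ref{lem:total}, it is enough to find an input for $(\Phi\otimes\bar\Phi)^{\otimes l}$ whose $2l$ outputs are strongly correlated. We encode one window of the environment into each pair of inputs. We first show that the noise approximately shifts the encoded window by one step.

\smallskip
\noindent\emph{Encoding one window.} Fix $i$ and write $(u,v)=(u_i,v_i)$ and $P'=P_{u-1}$, so that $P_u=P'E_u$. Note that $I(P':E_v|A_v)\leq\delta_+$. Apply Lemma~\ref{lem:markov} to the triples $(P',A_v,E_v)$ and $(A_v,P',E_u)$. Both conclusions are averages against the same density. So by \eqref{eq:flat} there are a single $z$ and numbers $\theta_1,\theta_2\geq0$ with $\theta_1+\theta_2\leq\theta$ such that:
\begin{enumerate}
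\item[(a)] the marginals of $\Omega_z[P'A_vE_v]$ and $\Omega_z[P'A_v]$ on $P'\bar P'\bar A_v$ are within trace distance $\theta_1$;
\item[(b)] $\|W\Omega_z[P'A_v]-\Omega_z[P_uA_v]\|\leq\theta_2$, where $W:\bar P'\to E_u\bar P_u$ is the partial isometry with initial space $\supp\bar\rho_{P'}$ that maps $\Omega_z[P']$ to $\Omega_z[P_u]$.
\end{enumerate}

Let $A'$ be a new copy of the memory. Both $\Omega_z[P_t]$ and $\psi_t$ purify $\rho_{P_t}$. Hence there is a partial isometry $S_t:\bar P_t\to A'$, with initial space $\supp\bar\rho_{P_t}$, that maps $\Omega_z[P_t]$ to $\psi_t$ with $A_t$ renamed $A'$. We have
\begin{equation}\label{eq:intertwine}
 VS_{u-1}=S_uW .
\end{equation}
Indeed, both sides vanish on the orthogonal complement of $\supp\bar\rho_{P'}$, and both map $\Omega_z[P']$ to $\psi_u$. By the Schmidt decomposition of $\Omega_z[P']$, these two properties determine an operator on $\bar P'$.

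In $\psi_{v-1}$, the window $F_{u-1,v-1}$ purifies $P'A_{v-1}$. So a partial isometry $F_{u-1,v-1}\to\bar P'\bar A_{v-1}$ maps $\psi_{v-1}$ to $\Omega_z[P'A_{v-1}]$. Compose it with $S_{u-1}$, and extend it arbitrarily outside the support of the window's state to a channel
\[
 \mathcal E_i:F_{u-1,v-1}\to A'\bar A_{v-1}.
\]
Now send $A'$ through $\Phi$ and $\bar A_{v-1}$ through $\bar\Phi$. Call the pair of outputs $O_i=A'\bar A_v$. The two inputs have marginals $\rho_{A_{u-1}}$ and $\bar\rho_{A_{v-1}}$. The two outputs therefore have entropies exactly $H(A_u)$ and $H(A_v)$.

\smallskip
\noindent\emph{The noise shifts the window.} We compute the state on $RO_i$, starting from $\Omega_z[P'A_{v-1}]$. The operations on $\bar P'$ and on $\bar A_{v-1}$ commute, so we apply $\bar\Phi$ first. The resulting state on $P'\bar P'\bar A_v$ is a marginal of $\Omega_z[P'A_vE_v]$. By (a), we may replace it by the marginal of $\Omega_z[P'A_v]$ at a cost of $\theta_1$ in trace distance. Next we apply $VS_{u-1}$ to $\bar P'$. By \eqref{eq:intertwine} and (b),
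\[
 \|VS_{u-1}\Omega_z[P'A_v]-S_u\Omega_z[P_uA_v]\|\leq\theta_2 .
\]
Since $R$ is part of $P'$, the true state on $RO_i$ is within trace distance $\theta$ of the corresponding marginal of $S_u\Omega_z[P_uA_v]$.

In $S_u\Omega_z[P_uA_v]$, the system $O_i$ purifies $\rho_{P_uA_v}$, just as $F_{u,v}$ does in $\psi_v$. So $H(O_i|R)=H(F_{u,v}|R)$ in that state. As $O_i$ has dimension $d^2$, Eq.~\eqref{eq:cont} shows that the true state satisfies
\begin{equation}\label{eq:leaf}
 H(O_i|R)\leq H(F_{u_i,v_i}|R)+f .
\end{equation}

\smallskip
\noindent\emph{Combining the windows.} The systems $F_{u_i-1,v_i-1}$ are disjoint. We may therefore apply all the channels $\mathcal E_i$ to $\psi_L$, each with its own value of $z$. This produces one input state for $(\Phi\otimes\bar\Phi)^{\otimes l}$. The marginal on $RO_i$ depends only on the state of $RF_{u_i-1,v_i-1}$, so \eqref{eq:leaf} holds for every $i$. By the Araki--Lieb inequality and strong subadditivity,
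\[
 H(O_1\cdots O_l)\leq H(O_1\cdots O_l|R)+2H(R)\leq\sum_iH(O_i|R)+2m .
\]
The reference $R$ appears only in this estimate and is not given to the receiver. Lemma~\ref{lem:total} for the $2l$ channels, followed by \eqref{eq:leaf} and \eqref{eq:c1}, gives
\begin{align*}
 l\,C(\Phi\otimes\bar\Phi)
 &\geq\sum_i\big[H(A_{u_i})+H(A_{v_i})-H(F_{u_i,v_i}|R)-f\big]-2m\\
 &=2l\hat c-lf-2m .
\end{align*}
Hence $\hat c\leq\frac12C(\Phi\otimes\bar\Phi)+f/2+m/l\leq\frac12C(\Phi\otimes\bar\Phi)+\eta$.

\step{Achievability without the conjugate channel \eqref{eq:gen}}

Now let $s=\lceil2^{12}d^4m^3/\eta^4\rceil$, so that $sl\leq d^4L_0\leq L$. Let $X_t$ be the outcome of the rank-one measurement of Lemma~\ref{lem:design} on $E_t$. Put $u=u_i=(i-1)s$. Since $I(P_u:X_{u+1}\cdots X_{u+s})\leq H(P_u)\leq m$, the chain rule gives a time $v=v_i\in\{u+1,\dots,u+s\}$ with
\[
 I(P_u:X_v|X)\leq m/s,\qquad X:=X_{u+1}\cdots X_{v-1}.
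\]
Write $B=A_v$, $E=E_v$, $F=F_{u,v}$, and $P=P_u=RG$ with $G=F_{0,u}$. Let $\rho^x$ be the state on $PBE$ conditioned on $X=x$. It is pure, because the measurements have rank one. Lemma~\ref{lem:design}, Pinsker's inequality and Jensen's inequality give
\[
 \mathbb E_x\,T(\rho^x_{PE},\rho^x_P\otimes\rho^x_E)\leq2d^2\sqrt{m/s}\leq\frac{\eta^2}{32m}.
\]
Applying \eqref{eq:cont} to $H(P|EX)$, we get
\[
 \xi:=I(P:E|X)\leq\frac{\eta}{16}+\frac{2\eta}{\sqrt{32}}\leq\frac\eta2 .
\]

Use the conditional states of $A_{v-1}$ as inputs to $\Phi$. This gives $I_c(\Phi)\geq H(B|X)-H(E|X)=H(P|EX)$. Purity also gives $I(P:B|X)=H(P|X)+H(P|EX)=2H(P|EX)+\xi$. Since $X$ is obtained from $F$,
\[
 2I_c(\Phi)+\xi\geq I(R:B|X)\geq I(R:B)-I(R:F)=2q_{u,v}-\Delta_{u,v}.
\]

For the classical bound, decompose each conditional state of $A_{v-1}$ into pure states. On a pure input, $\Phi$ and $\Phi^c$ have the same output entropy. Concavity of the entropy then gives $\chi(\Phi)\geq H(B)-H(E|X)$. Moreover,
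\[
 I(B:F|R)\geq I(B:E|RX)=H(E|RX)+H(E|GX)\geq2H(E|PX)=2H(E|X)-2\xi .
\]
By \eqref{eq:c2}, it follows that $2\chi(\Phi)+2\xi\geq2c_{u,v}-\Delta_{u,v}$. Averaging both estimates over $i$ and using \eqref{eq:budget} yields $\hat q\leq I_c(\Phi)+\eta$ and $\hat c\leq\chi(\Phi)+\eta$.

\step{Converse: Quantum and private communication \eqref{eq:Qconv}}

For any input $\rho$ and any $u<v\leq L$, the window $F_{u,v}$ extends the state on $RA_v$. Hence
\[
 E_{\rm sq}(R:A_L)\leq E_{\rm sq}(R:A_v)\leq q_{u,v}(\rho).
\]
Minimizing over windows and maximizing over $\rho$ gives $E_{\rm sq}(\Phi^L)\leq q_L(\Phi)$. Now \eqref{eq:Qconv} follows from \eqref{eq:TGW}.

\step{Converse: Classical communication \eqref{eq:Cconv}}

Tensor powers of $\bigotimes_j\Phi_j^L$ have the same form, so it suffices to prove the bound for $\chi$ in place of $C$. As in \cite{MSW}, we use the correlations between output and environment to bound the average output entropy from below.

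Take an ensemble with average state $\rho$, and let $\rho_j$ be the marginals of $\rho$. For each $j$, let $(u_j,v_j)$ minimize $c_{u,v}(\rho_j)$ for the channel $\Phi_j$. Put
\[
 \mathcal N=\bigotimes_j\Phi_j^{u_j},\qquad \mathcal W=\bigotimes_j\Phi_j^{v_j-u_j}.
\]
Purify $\rho$ by $R$, and apply $\mathcal N$ and then $\mathcal W$, with environments $G$ and $F$. This gives a pure state on $RGFB$. The label $X$ of the ensemble can be produced by measuring $R$. Since $X$ is classical, $I(B:F|X)\leq2H(B|X)$, and so
\[
 I(B:F)\leq I(X:F)+I(B:F|X)\leq I(R:F)+2H(B|X).
\]
By purity, $2H(B)-I(B:F)=I(RG:B)$. Therefore
\[
 2I(X:B)\leq I(RG:B)+I(R:F)=I(\mathcal N(\rho),\mathcal W)+I(\rho,\mathcal W^c\circ\mathcal N).
\]
By \eqref{eq:subadd} and \eqref{eq:channelform}, the right-hand side is at most $2\sum_jc_{u_j,v_j}(\rho_j)\leq2\sum_jc_L(\Phi_j)$. The output of $\bigotimes_j\Phi_j^L$ is obtained from $B$ by a channel, so data processing completes the proof. \qed

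\section{Conclusion}

The peripheral space describes what a Markovian memory keeps forever. The quantities $q_L$ and $c_L$ describe its asymptotic capacities at every earlier time, up to an additive error and a rescaling of time that is independent of the spectrum. Three limitations remain.
\begin{itemize}
\item \textbf{Conjugation.} A rescaling polynomial in the number of qubits is proved only for self-conjugate noise, or when the lower bounds may use $\bar\Phi$ alongside $\Phi$. For other noise we lose a further factor $d^4$. We do not know whether a factor polynomial in $d$ is necessary there.
\item \textbf{The size of $L$.} We have not optimized the exponents. For self-conjugate noise, the best factor is between order $\log(m/\eta)$ (Remark~\ref{rem:lower}) and order $m^4/\eta^5$.
\item \textbf{One-shot capacities.} Our codes use many copies of the memory. We do not obtain matching finite-time bounds on the one-shot capacities studied in \cite{SD24}.
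\end{itemize}

\appendix
\section{Technical results}\label{app}

Let $\beta(y)=\pi/(1+\cosh2\pi y)$. This is an even probability density on $\mathbb R$.

\begin{lemma}\label{lem:markov}
Let $\rho$ be a state on a triple $(X,Y,Z)$. For $z=\frac12+iy$, let $W_z:\bar Y\to Z\bar Y\bar Z$ be the partial isometry with initial space $\supp\bar\rho_Y$ that maps $\Omega_z[Y]$ to $\Omega_z[YZ]$. Let
\[
 a(y)=\|W_z\Omega_z[XY]-\Omega_z[XYZ]\|,
\]
and let $b(y)$ be the trace distance between the marginals of $\Omega_z[XYZ]$ and $\Omega_z[XY]$ on $X\bar X\bar Y$. Then both $\int\beta(y)a(y)\,dy$ and $\int\beta(y)b(y)\,dy$ are at most $\sqrt{I(X:Z|Y)}$.
\end{lemma}

\begin{proof}
For an operator $M$ on $Y$, the vectors $\kett M$ and $(M\rho_Y^{-z}\otimes\iden)\Omega_z[Y]$ have the same image under $W_z$. So $W_z\kett M=\kett{M\rho_Y^{-z}\rho_{YZ}^z}$, with identity factors omitted. By linearity, this also holds for operators $M$ on $XY$. In particular,
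\[
 W_z\Omega_z[XY]=\kett{\rho_{XY}^z\rho_Y^{-z}\rho_{YZ}^z}.
\]
This is a unit vector, because the marginal of $\Omega_z[XY]$ on $\bar Y$ is $\bar\rho_Y$.

Consider the entire function
\[
 g(w)=\Tr\big[\rho_{XYZ}^{1-w}\,\rho_{XY}^w\,\rho_Y^{-w}\,\rho_{YZ}^w\big],
\]
which is bounded on the strip $0\leq\operatorname{Re}w\leq\frac12$. The support projections of the marginals act as the identity on $\supp\rho_{XYZ}$. Hence $g(0)=1$ and $g'(0)=-I(X:Z|Y)\ln2$. On the imaginary axis, the first factor has trace norm one and the other three are contractions, so $|g|\leq1$. On the other edge of the strip, $1-z=\bar z$, so $g(z)$ is the inner product of $\Omega_z[XYZ]$ with $W_z\Omega_z[XY]$.

The bounded harmonic function $\varphi=1-\operatorname{Re}g$ is therefore non-negative on the left edge, and $\varphi(\frac12+iy)=a(y)^2/2$. Dropping the left edge from the Poisson formula for the strip gives, for $0<x<\frac12$,
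\[
 \varphi(x)\geq\int_{\mathbb R}\frac{\sin2\pi x}{\cosh2\pi y+\cos2\pi x}\,\frac{a(y)^2}{2}\,dy .
\]
Divide by $x$ and let $x\downarrow0$. Fatou's lemma gives $\int\beta a^2\leq I(X:Z|Y)\ln2$. The bound on $\int\beta a$ follows from the Cauchy--Schwarz inequality.

For the second bound, let $W_z':Y\to YZ\bar Z$ be the partial isometry with initial space $\supp\rho_Y$ that maps $\Omega_z[Y]$ to $\Omega_z[YZ]$. It exists because both vectors purify $\bar\rho_Y$. As above,
\[
 W_z'\Omega_z[XY]=\kett{\rho_{YZ}^z\rho_Y^{-z}\rho_{XY}^z}.
\]
Taking adjoints of the operators shows that the distance from this vector to $\Omega_z[XYZ]$ is $a(-y)$. The map $W_z'$ does not change the marginal of $\Omega_z[XY]$ on $X\bar X\bar Y$. Since the trace distance of two pure states is at most the distance of their vectors, $b(y)\leq a(-y)$. The claim follows because $\beta$ is even.
\end{proof}

The next lemma converts low output entropy into classical capacity, in the spirit of \cite{Shor}. It uses permutations of the channel uses, so the channels need not be modified or covariant.

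\begin{lemma}\label{lem:total}
Let $\Gamma_j:A_j\to B_j$, $1\leq j\leq k$, be channels and let $\Gamma=\bigotimes_j\Gamma_j$. For any input $\sigma$ with output $\tau=\Gamma(\sigma)$,
\[
 C(\Gamma)\geq\sum_jH(B_j)_\tau-H(B_1\cdots B_k)_\tau .
\]
\end{lemma}

\begin{proof}
Form an ensemble of inputs for $\Gamma^{\otimes N}$ by starting from $\sigma^{\otimes N}$ and, independently for each $j$, permuting the $N$ copies of $A_j$ uniformly at random. Every output has entropy $NH(\tau)$. The average output $\hat\tau$ has marginal $\tau_{B_j}^{\otimes N}$ on $B_j^N$. Thus
\[
 H(\hat\tau)=N\sum_jH(B_j)_\tau-\sum_jI(B_j^N:B_1^N\cdots B_{j-1}^N)_{\hat\tau}.
\]
The state $\hat\tau$ is invariant under permutations of $B_j^N$ alone. By Schur--Weyl duality, $\Hil_{B_j}^{\otimes N}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal V_\lambda$, where the $\mathcal V_\lambda$ are inequivalent irreducible representations of the symmetric group and $\sum_\lambda\dim\mathcal U_\lambda$ is bounded by a polynomial in $N$. By Schur's lemma, $\hat\tau$ is block diagonal in $\lambda$, and in each block the factor $\mathcal V_\lambda$ is maximally mixed and uncorrelated with all other systems.

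So $B_j^N$ is obtained by a channel from the system $\bigoplus_\lambda\mathcal U_\lambda$, and each mutual information above is $O(\log N)$. It follows that
\[
 \chi(\Gamma^{\otimes N})\geq H(\hat\tau)-NH(\tau)\geq N\Big[\sum_jH(B_j)_\tau-H(\tau)\Big]-O(\log N).
\]
Divide by $N$ and let $N\to\infty$.
\end{proof}

The last lemma is a standard property of $2$-designs.

\begin{lemma}\label{lem:design}
On a system $E$ of dimension $D$ there is a finite rank-one measurement $\mathcal M$ such that $\|Y\|_1\leq2D\|(\mathrm{id}\otimes\mathcal M)(Y)\|_1$ for every system $P$ and every operator $Y$ on $PE$.
\end{lemma}

\begin{proof}
The Haar average of $\phi\otimes\phi$ over pure states $\phi$ is $(\iden+\mathbb F)/(D(D+1))$, where $\mathbb F$ is the swap. By Carath\'eodory's theorem, it equals a finite average $\sum_xp_x\phi_x\otimes\phi_x$. The operators $M_x=Dp_x\phi_x$ then form a measurement. With $Y_x=\Tr_E[(\iden\otimes M_x)Y]$, the same identity gives
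\[
 Y=\sum_xY_x\otimes\big((D+1)\phi_x-\iden\big).
\]
The claim follows because $\|(D+1)\phi_x-\iden\|_1=2D-1$ and $\sum_x\|Y_x\|_1=\|(\mathrm{id}\otimes\mathcal M)(Y)\|_1$.
\end{proof}

\end{document}
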